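# THE OPTIMAL DENSITY BOUND IN THE GARDNER–DERRIDA FORMULA

Claude

*Autonomous unpublished manuscript*

Talagrand proved that the free energy of the binary perceptron with a potential $|u|\le D$ is given by the replica-symmetric formula when the density is at most some $\alpha_0(D)$. His bound is exponentially small in $D$, and he left the best dependence on $D$ open. We find the best constant exactly, for every $D>0$. It lies between $1/(16D^2)$ and $\pi e/(8D^2)$. We also give a necessary and sufficient condition for the formula to hold, for each bounded potential and each density.

**1. Introduction.** Let $\Sigma_N=\{-1,1\}^N$, and let $\boldsymbol\xi^k=(\xi^k_i)_{i\le N}$, $k\le M=\lfloor\alpha N\rfloor$, be random vectors, called patterns. Each pattern determines a half-space, and the perceptron problem asks what proportion of $\Sigma_N$ lies in all of these half-spaces. At positive temperature a violated constraint is only penalized. One then fixes a bounded Borel function $u$ and studies

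$$Z_{N,M}=2^{-N}\sum_{\boldsymbol\sigma\in\Sigma_N}\exp\sum_{k\le M}u\Big(\frac{\boldsymbol\xi^k\cdot\boldsymbol\sigma}{\sqrt N}\Big).\tag{1.1}$$

We take the $\xi_i^k$ i.i.d. with a fixed law of mean $0$ and variance $1$, and we always assume that

$$\text{either this law is Gaussian, or $u$ is continuous almost everywhere.}\tag{1.2}$$

This includes the setting of Talagrand [17], where the $\xi_i^k$ are random signs and $u$ has finitely many discontinuities.

The replica-symmetric prediction [7, 11] is as follows. Let $z,z'$ be independent $N(0,1)$ variables, and for $0\le t<1$ set

$$\Psi(t,x)=\log E\exp u\big(x+z\sqrt{1-t}\big).\tag{1.3}$$

Primes on a function of time and space denote derivatives in space. To a solution $(q,\hat q)\in[0,1)\times[0,\infty)$ of

$$q=E\operatorname{th}^2(z\sqrt{\hat q}),\qquad \hat q=\alpha E\Psi'(q,z\sqrt q)^2\tag{1.4}$$

one associates the value

$$\mathrm{RS}(q)=-\tfrac12\hat q(1-q)+E\log\operatorname{ch}(z\sqrt{\hat q})+\alpha E\Psi(q,z\sqrt q).\tag{1.5}$$

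(This is (1.16) of [17], normalized as in (1.1) and with the misprinted sign of its first term corrected.) Theorem 1.1 of [17] provides a number $\alpha_0(D)>0$ such that, if $|u|\le D$ and $\alpha\le\alpha_0(D)$, then (1.4) has a unique solution and $N^{-1}E\log Z_{N,M}\to\mathrm{RS}(q)$. The estimate obtained there is $\alpha_0(D)\ge\exp(-LD)$ for a universal constant $L$. The question of the best dependence on $D$ is raised just after the theorem.

We first describe the later work. Talagrand returned to small densities in [18] and in [19, Chapter 9], which covers hard half-spaces. Bolthausen, Nakajima, Sun and Xu [2] gave a different proof for a larger class of potentials, again at sufficiently small density. For the hard half-space model, see [4, 8, 16] on the capacity and [14] on uniqueness in (1.4). Fluctuations for even potentials, under additional hypotheses, are studied in [5]. In 2026, OpenAI [15] proved for Gaussian patterns that

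$$F(\alpha,u)=\lim_{N\to\infty}N^{-1}E\log Z_{N,M}$$

exists for all $\alpha$ and all bounded $u$, and expressed it by a Parisi-type formula; see also [3]. That formula is an infinite-dimensional inf–sup problem, and it does not say when the answer reduces to (1.5). To our knowledge, the order of magnitude of the best $\alpha_0(D)$ has not been determined.

For $D>0$, let $w=w(D)$ be the unique positive solution of

$$w=(e^{2D}-1)\,E(z^2-1-w)^+,\qquad\text{and set}\qquad \alpha_*(D)=\frac1{w(D)^2}.\tag{1.6}$$

THEOREM 1.1. *Let $D>0$.*

(a) *If $|u|\le D$ and $\alpha\le\alpha_*(D)$, then* (1.4) *has a unique solution, and*

$$\lim_{N\to\infty}N^{-1}E\log Z_{N,M}=\mathrm{RS}(q).\tag{1.7}$$

*Moreover, $N^{-1}\log Z_{N,M}\to \mathrm{RS}(q)$ in $L^2$.*

(b) *Let $u_D(x)=D\operatorname{sign}(x^2-1-w(D))$. For every $\alpha>\alpha_*(D)$ and every solution of* (1.4) *with $u=u_D$, we have $F(\alpha,u_D)<\mathrm{RS}(q)$.*

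The function $u_D$ has only two discontinuities. Hence $\alpha_*(D)$ is exactly the largest constant for which Theorem 1.1 of [17] is true. We will see that

$$\frac1{16D^2}\le\alpha_*(D)\le\frac{\pi e}{8D^2},\tag{1.8}$$

and that the two bounds are asymptotically sharp as $D\to\infty$ and $D\to0$, respectively. For example, the Gardner–Derrida potential $-\beta1_{\{x<\kappa\}}$ satisfies (1.7) for every margin $\kappa$ as soon as $4\alpha\beta^2\le1$, since after adding a constant one may take $D=\beta/2$.

Our second result describes all pairs $(\alpha,u)$ for which the formula holds. Fix a solution of (1.4). For $q\le t<1$ and $s\ge\hat q$, let

$$r(t)=\alpha E\Big[\Psi'(t,X)^2e^{\Psi(t,X)-\Psi(q,z\sqrt q)}\Big],\qquad X=z\sqrt q+z'\sqrt{t-q},\tag{1.9}$$

$$g(s)=1-e^{-(s-\hat q)/2}\,E\frac1{\operatorname{ch}(z\sqrt{\hat q})\operatorname{ch}(z\sqrt{\hat q}+z'\sqrt{s-\hat q})}.\tag{1.10}$$

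The function $g$ increases from $q$ to $1$. Denote its inverse by $\rho$, and put

$$G(t)=\int_q^t\big(\rho(s)-r(s)\big)\,ds.\tag{1.11}$$

THEOREM 1.2. *For every $\alpha>0$ and every bounded $u$, the system* (1.4) *has a solution. Each solution satisfies $F(\alpha,u)\le\mathrm{RS}(q)$, with equality if and only if*

$$G(t)\ge0\quad\text{for all }q\le t<1.\tag{1.12}$$

Criteria of this type are known for mixed $p$-spin models [10]. The closest result for a perceptron is due to Montanari and Zhou [12, Theorem 8.2 and Appendix C.3]. They characterize replica symmetry for a Parisi functional arising in empirical risk minimization with continuous weights, using convexity in the reciprocal of the integrated order parameter. The same variable governs our Section 5, where the entropy of the discrete cube has to be handled as well.

**2. Overview of proof.** The starting point is the variational formula of [15], which we use as a cited result. It is stated in Section 3, together with some standard tools.

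Section 4 contains the main new estimate. If a probability measure has a density proportional to $e^u$ with respect to $N(0,1)$, where $|u|\le D$, then

$$(\text{variance}-1)^2+\frac4e\,(\text{mean})^2\le w(D)^2.$$

This is the source of the constant $w(D)$, and it yields a differential inequality for $r$. The term containing the mean is what allows us to treat every $D$.

In Section 5 we bound the variational functional from below at an arbitrary order parameter. To do so we rescale the martingales that are optimal at the replica-symmetric point. The stochastic control representation comes from [1, 9], and the use of martingales as dual variables is in the spirit of [13]. This shows that (1.12) is sufficient. Section 6 shows that it is necessary, by the usual device of adding a small atom to the order parameter.

In Section 7 we check (1.12) for $\alpha\le\alpha_*(D)$. The only numerical input is a few values of elementary functions and of the normal distribution function.

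**3. Basic lemmas.** We write $\gamma$ for the law of $z$ and $\varphi$ for its density. For $s\ge0$ and $0<m\le1$, let

$$T_{s,m}U(x)=\frac1m\log E\exp mU(x+z\sqrt s),\qquad T_{s,0}U(x)=EU(x+z\sqrt s).$$

If a function $m$ equals $m_j$ on $(t_{j-1},t_j)$, where $0=t_0<\dots<t_n=b$, we set

$$\mathcal T_{m,b}U=T_{t_1-t_0,m_1}\cdots T_{t_n-t_{n-1},m_n}U(0).$$

A *path* is a nondecreasing function $h:(0,1)\to[0,\infty)$ with finitely many values. Let $m_h(t)$ be the Lebesgue measure of $\{h\le t\}$. For paths $h$ and $p$ with $\max p<1$, define

$$V(p)=\mathcal T_{m_p,1}u,\qquad \ell(h)=\mathcal T_{m_h,b}\log\operatorname{ch}-\frac b2,\qquad S(p)=\sup_h\Big(\ell(h)+\frac12\int_0^1hp\Big).$$

Here $b\ge\max h$ is arbitrary, because $T_{s,1}\log\operatorname{ch}=\log\operatorname{ch}+s/2$. Numbers are identified with constant paths.

THEOREM 3.1 [15, Section 2]. *For Gaussian patterns, every $\alpha>0$ and every bounded Borel $u$, the limit $F(\alpha,u)$ exists and*

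$$F(\alpha,u)=\inf_p\mathcal P(p),\qquad \mathcal P(p)=\alpha V(p)+S(p),\tag{3.1}$$

*where $p$ ranges over the paths with $\max p<1$.*

*Comment.* In [15] the infimum is over all nondecreasing $p:(0,1)\to[0,1]$, with $V$ extended by $L^1$ continuity. The two infima agree, since $S$ is nondecreasing in $p$ and each such $p$ is an $L^1$ limit from below of paths with maximum less than $1$.

We also use the first variation formula of [15, Section 3.1]. If $h_\theta=(1-\theta)h_0+\theta h_1$ is a segment of paths, then

$$\frac d{d\theta}\ell(h_\theta)=-\frac12\int_0^1(h_1-h_0)\,Q_\theta,\tag{3.2}$$

where each $Q_\theta:(0,1)\to[0,1]$ is nondecreasing.

The next lemma is a standard replacement argument; compare [15, 17].

LEMMA 3.2. *Under* (1.2), *$N^{-1}\log Z_{N,M}$ converges in $L^2$ to the value* (3.1).

PROOF. Write $F_N(u)=N^{-1}E\log Z_{N,M}$. Suppose $|u|\le D$, and let $v$ be smooth and compactly supported, with $|v|\le D$. Interpolate linearly between $u$ and $v$. Along the interpolation, the Gibbs measure has density at most $e^{2D}$ with respect to the Gibbs measure with pattern $k$ removed, which is independent of $\boldsymbol\xi^k$. Hence

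$$|F_N(u)-F_N(v)|\le\alpha e^{2D}\max_{\boldsymbol\sigma}E|u-v|\big(\boldsymbol\xi^1\cdot\boldsymbol\sigma/\sqrt N\big).$$

By (1.2) and Lindeberg's central limit theorem, the right-hand side tends to $\alpha e^{2D}E|u-v|(z)$, which can be made arbitrarily small.

For the potential $v$, the $j$th derivative of $\log Z_{N,M}$ in one entry $\xi$ is $O(N^{-j/2})$ for $j=2,3$. Replacing this entry by a Gaussian therefore changes $E\log Z_{N,M}$ by

$$O\big(E\min(\xi^2N^{-1},|\xi|^3N^{-3/2})+N^{-3/2}\big)=o(1/N).$$

There are $MN$ entries, so $F_N(u)$ has the same limit as in the Gaussian case. Finally, changing one pattern changes $\log Z_{N,M}$ by at most $2D$, so its variance is $O(N)$ by the Efron–Stein inequality. □

LEMMA 3.3. *If $p$ is constant on the intervals of a partition, the supremum defining $S(p)$ may be restricted to paths constant on these intervals. If $(q,\hat q)$ solves* (1.4), *the supremum defining $S(q)$ is attained at $h=\hat q$, and $\mathcal P(q)=\mathrm{RS}(q)$.*

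PROOF. Let $\bar h$ be obtained by averaging $h$ on each interval. Then $\int\bar hp=\int hp$. Chebyshev's association inequality on each interval gives $\int(h-\bar h)Q\ge0$ for every nondecreasing $Q$. Thus $\ell(h)\le\ell(\bar h)$ by (3.2). In particular $S(q)$ is the supremum over $x\ge0$ of

$$H_0(x)=E\log\operatorname{ch}(z\sqrt x)-\tfrac12x(1-q).\tag{3.3}$$

Since $2H_0'(x)=q-E\operatorname{th}^2(z\sqrt x)$, the unique maximizer is $\hat q$. □

LEMMA 3.4 (see [1, 9]). *Let $U$ be smooth, with bounded derivatives of positive order. Let $W$ be a Brownian motion, let $a$ be a bounded progressively measurable process, and let $X_t=W_t+\int_0^tm(s)a_s\,ds$. Then*

$$\mathcal T_{m,b}U\ge E\Big[U(X_b)-\frac12\int_0^bm(t)a_t^2\,dt\Big].$$

*Equality holds if $a_t=U'(t,X_t)$, where $U(t,\cdot)$ is obtained by applying to $U$ the operators belonging to $[t,b]$.*

PROOF. On each interval, $\partial_tU+\frac12(U''+mU'^2)=0$. By Itô's formula, the difference of the two sides is $\frac12E\int_0^bm\,(a_t-U'(t,X_t))^2dt$. □

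For a probability $\nu$ on $\mathbb R$, let $\mu(\nu)$ be its mean and $1+\eta(\nu)$ its variance. Let $\nu_{t,x}(dy)$ be the probability proportional to $\exp u(x+y\sqrt{1-t})\,\gamma(dy)$. Differentiating the Gaussian kernel gives

$$\sqrt{1-t}\,\Psi'(t,x)=\mu(\nu_{t,x}),\qquad (1-t)\Psi''(t,x)=\eta(\nu_{t,x})\ge-1.\tag{3.4}$$

In the same way, all space derivatives of $\Psi$ are bounded for $t\le b<1$. Since $\operatorname{ch}x\le e^{x^2/2}$, we also have

$$E\operatorname{ch}^{-j}(z\sqrt s)\ge(1+js)^{-1/2},\qquad j=1,2.\tag{3.5}$$

LEMMA 3.5. *The system* (1.4) *has a solution.*

PROOF. Define $\hat q$ as a continuous function of $q\in[0,1)$ by the second equation. By (3.4), $\hat q\le K/(1-q)$ for a constant $K$. By (3.5), $E\operatorname{th}^2(z\sqrt{\hat q})-q$ is then negative for $q$ near $1$. It is nonnegative at $q=0$. □

From now on we fix a solution $(q,\hat q)$. Let $m_0=1_{[q,1]}$. Set $\bar\Psi=\Psi$ for $t\ge q$, and $\bar\Psi(t,x)=E\Psi(q,x+z\sqrt{q-t})$ for $t\le q$. Set $\Lambda(s,y)=E\log\operatorname{ch}\big(y+z\sqrt{(\hat q-s)^+}\big)$. Consider the diffusions started at $0$,

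$$dX_t=m_0(t)\bar\Psi'(t,X_t)\,dt+dW_t,\qquad dY_s=1_{\{s\ge\hat q\}}\operatorname{th}Y_s\,ds+dW_s.$$

By Itô's formula, $a_t=\bar\Psi'(t,X_t)$ and $n_s=\Lambda'(s,Y_s)$ are martingales, with $da=\bar\Psi''dW$ and $dn=\Lambda''dW$. We define

$$r(t)=\alpha Ea_t^2\quad(0\le t<1),\qquad g(s)=En_s^2\quad(s\ge0).$$

By Girsanov's theorem these definitions extend (1.9) and (1.10). Both functions are $C^1$, and

$$r'(t)=\alpha E\bar\Psi''(t,X_t)^2,\qquad g'(s)=E\Lambda''(s,Y_s)^2>0.\tag{3.6}$$

Since $g(0)=0$ and $g(\infty)=1$, the functions $\rho=g^{-1}$ and $G$ are now defined on $[0,1)$. The equations (1.4) say that $r(q)=\hat q=\rho(q)$. We record two more identities:

$$E\Lambda''(s,Y_s)=1-\max(q,g(s)),\tag{3.7}$$

$$\int_q^tr(s)\,ds=2\alpha E\big[\Psi(t,X_t)-\Psi(q,X_q)\big]\qquad(q\le t<1).\tag{3.8}$$

For (3.7), note that $\Lambda''=1-n_s^2$ when $s\ge\hat q$, and that $\Lambda''(s,Y_s)$ is a martingale on $[0,\hat q]$. The identity (3.8) is Itô's formula.

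LEMMA 3.6. *If* (1.12) *holds, then $G''(q)\ge0$ and $G'<0$ on $[0,q)$. In particular $G\ge0$ on $[0,1)$.*

PROOF. The function $G$ is $C^2$ and $G(q)=G'(q)=0$, so $G''(q)\ge0$. On $(0,q)$ we have $r''=\alpha E\bar\Psi'''^2\ge0$, and on $(0,\hat q)$ we have $g''=E\Lambda'''^2>0$. Hence $G'=\rho-r$ is strictly concave on $[0,q]$, and $G'(t)<G''(q)(t-q)\le0$ for $t<q$. □

**4. A priori estimates.** In this section $D>0$ is fixed, and

$$R=e^{2D},\qquad c=\frac4e,\qquad C(y)=E(z^2-1-y)^+,\qquad C_0=C(0)=2\varphi(1)=\sqrt{\frac2{\pi e}}.$$

Thus $w=(R-1)C(w)$. Let $\mathcal C$ be the set of probabilities proportional to $U\,d\gamma$, where $U$ is measurable and $1\le U\le R$.

LEMMA 4.1. *We have $2C_0D\le w\le4D$. Moreover, every $\nu\in\mathcal C$ satisfies*

$$\Big|\int(x^2-1)\,d\nu\Big|\le w,\qquad \sqrt c\,\Big|\int x\,d\nu\Big|\le w.\tag{4.1}$$

PROOF. The density $f(x)=(2\pi x)^{-1/2}e^{-x/2}$ of $z^2$ is log-convex, and $f(x+y)\le e^{-y/2}f(x)$ for $y\ge0$. So $C(y)=\int_0^\infty xf(1+y+x)\,dx$ has both of these properties. Since $C'(0)=-P(|z|>1)>-1/2$, we obtain

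$$C_0e^{-y/(2C_0)}\le C(y)\le C_0e^{-y/2}\qquad(y\ge0).\tag{4.2}$$

We have $C_0\le2$, and $xe^{x/2}\le e^x-1\le xe^x$ for $x\ge0$. Therefore

$$e^{w/2}-1\le\frac w{C_0}e^{w/2}\le\frac w{C(w)}\le\frac w{C_0}e^{w/(2C_0)}\le e^{w/C_0}-1.$$

The middle term equals $e^{2D}-1$, which proves the first assertion.

Let $\psi$ be one of the concave functions $1-x^2$ and $\pm\sqrt c\,x$. By Prékopa's theorem, $y\mapsto E(\psi(z)-y)^+$ is log-concave. At $0$ its value is $C_0$, because $E(1-z^2)=0$ and $\sqrt c\,\varphi(0)=C_0$. Its slope there is $-P(\psi(z)>0)\le-1/2$. By (4.2),

$$E(\psi(z)-w)^+\le C_0e^{-w/(2C_0)}\le C(w).$$

The bound $E(\psi(z)-w)^+\le C(w)$ is trivial for $\psi=x^2-1$. In all four cases $E\psi(z)=0$, so

$$\int(\psi-w)U\,d\gamma\le-w+(R-1)C(w)=0.$$

This is (4.1). □

The first assertion is (1.8). As $D\to0$, (1.6) gives $w\sim2C_0D$. As $D\to\infty$, it gives $2D=\log(1+w/C(w))\sim w/2$. These are the asymptotics stated after (1.8).

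PROPOSITION 4.2. *Every $\nu\in\mathcal C$ satisfies $\eta(\nu)^2+c\,\mu(\nu)^2\le w^2$.*

PROOF. By weak* compactness of $\{1\le U\le R\}$, the functional $J=\eta^2+c\mu^2$ has a maximizer $\nu$, with weight $U$. If $\mu=0$ or $\eta=0$ at this maximizer, then $J\le w^2$ by (4.1). We assume that $\mu\eta\ne0$, and show that the first-order and second-order conditions for a maximum are incompatible. In this proof only, we write

$$s=1+\eta,\qquad m=-\frac{c\mu}{2\eta},\qquad k=\sqrt{m^2+s},\qquad \beta=1-\frac{2\eta}c,\qquad d=2-c\beta=2s-c.$$

After a reflection we may assume $m>0$.

*Step 1: the first-order condition.* Put $y=x-\mu$ and

$$\phi(x)=\eta(y^2-s)+c\mu y=\eta(y^2-2my-s).$$

For another probability $\tilde\nu$, let $\Delta_1=\int y\,d\tilde\nu$ and $\Delta_2=\int(y^2-s)\,d\tilde\nu$. Then $\mu(\tilde\nu)=\mu+\Delta_1$ and $\eta(\tilde\nu)=\eta+\Delta_2-\Delta_1^2$, so

$$J(\tilde\nu)-J(\nu)=2\int\phi\,d\tilde\nu+c\beta\Delta_1^2+(\Delta_2-\Delta_1^2)^2.\tag{4.3}$$

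Apply this along the segment from $U$ to any other admissible weight $\tilde U$. We get $\int\phi\tilde U\,d\gamma\le0=\int\phi U\,d\gamma$. Hence, almost everywhere, $U=R$ on $\{\phi>0\}$ and $U=1$ on $\{\phi<0\}$.

The roots of $\phi$ are $x_\pm=\mu+y_\pm$, where $y_\pm=m\pm k$ and $y_-<0<y_+$. Set

$$\pi_\pm=\frac{(R-1)\varphi(x_\pm)}{|\eta|\int U\,d\gamma}.$$

For a polynomial $f$, integration by parts gives $\int(xf-f')\,d\nu=\eta\big(\pi_+f(x_+)-\pi_-f(x_-)\big)$. Taking $f=1$ and $f=y$, we find

$$\pi_--\pi_+=\frac{2m}c,\qquad \pi_+|y_+|+\pi_-|y_-|=1,\qquad\text{and so}\qquad k(\pi_++\pi_-)=1+\frac{2m^2}c.\tag{4.4}$$

On the other hand $\pi_-/\pi_+=e^{2k(\mu+m)}=e^{2\beta km}$. Therefore

$$\operatorname{th}(\beta km)=\frac{2km}{c+2m^2}.$$

It follows that $\beta>0$. Since $\operatorname{th}x<x$ for $x>0$, we get $\beta(c+2m^2)>2$, that is,

$$d<2\beta m^2.\tag{4.5}$$

*Step 2: the second-order condition.* Let $\Sigma=\pi_+y_+^2+\pi_-y_-^2$. For small $\varepsilon>0$, move the two boundary points of $\{U=R\}$ so that this set gains an interval of length $\varepsilon y_+$ at $x_+$ and loses an interval of length $\varepsilon|y_-|$ at $x_-$. Call the resulting probability $\tilde\nu$. Since $y_\pm^2-s=2my_\pm$,

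$$\Delta_1=\varepsilon|\eta|\Sigma+O(\varepsilon^2),\qquad \Delta_2=2m\varepsilon|\eta|\Sigma+O(\varepsilon^2).$$

The function $\phi$ is negative on the interval gained and positive on the interval lost, and $|\phi'(x_\pm)|=2|\eta|k$. Thus

$$\int\phi\,d\tilde\nu=-\varepsilon^2\eta^2k\Sigma+O(\varepsilon^3).$$

Substituting in (4.3) and using maximality, we obtain

$$(c\beta+4m^2)\Sigma\le2k.\tag{4.6}$$

*Step 3: the contradiction.* By (4.4) and Cauchy–Schwarz, $1\le(\pi_++\pi_-)\Sigma$. So (4.6) gives $c\beta+4m^2\le2+4m^2/c$, that is, $4m^2(c-1)/c\le d$. Together with (4.5) this yields $2-d=c\beta>2(c-1)$. Since $c>4/3$, we get $d<4-2c<c$, and hence $s<c$.

Next, (4.4) gives the exact value

$$k\Sigma=(m^2+k^2)\Big(1+\frac{2m^2}c\Big)-\frac{4m^2k^2}c=s+2m^2\Big(1-\frac sc\Big).$$

Multiply (4.6) by $k$, insert this value, and drop the positive term $8m^4(1-s/c)$. Using (4.5) once more, we find

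$$m^2\big(4s-2+2\beta(c-s)\big)\le ds<2\beta m^2s.$$

Thus $2s-1<\beta(2s-c)$. In terms of $d$ this reads $c(d+c-1)<d(2-d)$, or

$$d^2-(2-c)d+c(c-1)<0.$$

This is impossible, because the discriminant $4-3c^2$ is negative. □

COROLLARY 4.3. *If $|u|\le D$ and $\alpha\le\alpha_*(D)$, then*

$$(1-t)^2r'(t)+c(1-t)r(t)\le1\qquad(q\le t<1),\tag{4.7}$$

$$\int_q^1r(t)\,dt\le\frac{\pi e}8.\tag{4.8}$$

PROOF. Each $\nu_{t,x}$ belongs to $\mathcal C$. So (4.7) follows from (3.4), (3.6) and Proposition 4.2.

For (4.8), condition on $X_q=x$ and let $L(m)=\log E\exp m\Psi(t,x+z\sqrt{t-q})$. Since $|\Psi|\le D$, we have $L''\le D^2$. The conditional expectation of $\Psi(t,X_t)-\Psi(q,X_q)$ is

$$L'(1)-L(1)=\int_0^1mL''(m)\,dm\le\frac{D^2}2.\tag{4.9}$$

By (3.8) and (1.8), $\int_q^tr\le\alpha D^2\le\pi e/8$. □

**5. Relating an arbitrary path with a constant path.** In this section and the next, $\alpha>0$ and the bounded function $u$ are arbitrary. Fix a path $p$ with $\max p<1$, write $m=m_p$, and choose $b$ with $\max(q,\max p)<b<1$. On $[0,b]$ define

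$$\lambda(t)=\int_t^1m,\qquad \lambda_0(t)=\int_t^1m_0=1-\max(q,t),\qquad \theta=\frac{\lambda_0}\lambda,\qquad \omega=\lambda\theta^2-\lambda_0.$$

These functions are Lipschitz. Near $b$ we have $\lambda=\lambda_0=1-t$ and $\omega=0$.

LEMMA 5.1. *We have $\ \alpha\big(V(p)-V(q)\big)\ge\frac12\int_0^b\omega'r\,dt$.*

PROOF. Consider the martingale $\tilde a_t=\theta(0)a_0+\int_0^t\theta\,da$. It is bounded, because $a$ is bounded on $[0,b]$ and $\theta$ is Lipschitz. Integration by parts gives

$$\int_0^bm\tilde a\,dt+(1-b)\tilde a_b=\lambda_0(0)a_0+\int_0^b\lambda_0\,da=\int_0^bm_0a\,dt+(1-b)a_b.$$

So $\tilde X=W_b+\int_0^bm\tilde a\,dt$ equals $X_b-(1-b)(\tilde a_b-a_b)$. By (3.4), $\Psi''(b,\cdot)\ge-1/(1-b)$, and Taylor's formula yields

$$\Psi(b,\tilde X)\ge\Psi(b,X_b)-\frac{1-b}2\big(\tilde a_b^2-a_b^2\big).$$

Apply Lemma 3.4 with $U=\Psi(b,\cdot)$, first to $(m,\tilde a)$ and then, with equality, to $(m_0,a)$. Writing $\tilde r(t)=\alpha E\tilde a_t^2$, we obtain

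$$2\alpha\big(V(p)-V(q)\big)\ge\int_0^bm_0r\,dt+(1-b)r(b)-\int_0^bm\tilde r\,dt-(1-b)\tilde r(b).$$

Now $\tilde r(0)=\theta(0)^2r(0)$ and $\tilde r'=\theta^2r'$. After integration by parts, the right-hand side equals

$$-\omega(0)r(0)-\int_0^b\omega r'\,dt=\int_0^b\omega'r\,dt.\qquad\square$$

LEMMA 5.2. *We have $\ S(p)-S(q)\ge-\frac12\int_0^b\omega'\rho\,dt$.*

PROOF. Let $\tilde\rho(t)=\int_0^t\theta^2d\rho$. We test $S(p)$ with the path $h=\tilde\rho\circ p$, for which $m_h(\tilde\rho(t))=m(t)$. Since $\int_0^1p\,1_{\{p>t\}}=1-tm(t)-\lambda(t)$,

$$\int_0^1hp=\int_0^b(1-tm-\lambda)\,d\tilde\rho.\tag{5.1}$$

Define a Brownian motion $\tilde W$ on $[0,\tilde\rho(b)]$ by

$$\tilde W_{\tilde\rho(t)}=\int_0^{\rho(t)}\theta(g(s))\,dW_s.$$

Use Lemma 3.4 for $\tilde W$, with the control that takes the value $n_{\rho(t)}$ at time $\tilde\rho(t)$. As $En_{\rho(t)}^2=t$, we get

$$\ell(h)\ge E\log\operatorname{ch}\tilde Y-\frac12\int_0^b(1+tm)\,d\tilde\rho,\qquad \tilde Y=\tilde W_{\tilde\rho(b)}+\int_0^bm(t)n_{\rho(t)}\,d\tilde\rho(t).\tag{5.2}$$

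Write $Y=Y_{\rho(b)}$ and $n=n_{\rho(b)}=\operatorname{th}Y$. By convexity,

$$\log\operatorname{ch}\tilde Y\ge\log\operatorname{ch}Y-nY+n\tilde Y.\tag{5.3}$$

Itô's isometry, (3.7) and the martingale property give

$$En\tilde Y=\int_0^b\theta\lambda_0\,d\rho+\int_0^btm\,d\tilde\rho=\int_0^b(\lambda+tm)\,d\tilde\rho.\tag{5.4}$$

Combining (5.1)–(5.4),

$$\ell(h)+\frac12\int_0^1hp\ge E(\log\operatorname{ch}Y-nY)+\frac12\int_0^b\lambda\theta^2\,d\rho.$$

For the constant path $q$, with the same $b$, we have $\theta=1$, $h=\hat q$ and $\tilde Y=Y$. Then (5.2) and (5.3) are equalities, and the left-hand side above is $S(q)$ by Lemma 3.3. Subtracting, we find $S(p)-S(q)\ge\frac12\int_0^b\omega\,d\rho$. It remains to integrate by parts, using $\rho(0)=\omega(b)=0$. □

PROPOSITION 5.3. *If* (1.12) *holds, then $\mathcal P(p)\ge\mathrm{RS}(q)$ for every path $p$ with $\max p<1$. For a constant $q_1\in(q,1)$, we have moreover*

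$$\mathcal P(q_1)\ge\mathrm{RS}(q)+\tfrac12G(q_1).\tag{5.5}$$

PROOF. The function $\lambda$ is positive, concave and nonincreasing. On $[0,q]$ we have $\omega=(1-q)^2/\lambda-(1-q)$, which is therefore convex and nondecreasing. On $[q,b]$ we have $\omega=(1-t)^2/\lambda-(1-t)$. This is also convex, because $x^2/y$ is jointly convex and nonincreasing in $y>0$.

Add the two lemmas and integrate by parts on each of these intervals. Since $G(q)=0$ and $\omega$ vanishes near $b$,

$$2\big(\mathcal P(p)-\mathrm{RS}(q)\big)\ge-\int_0^b\omega'G'\,dt=\omega'(0+)G(0)+\int_{(0,q)\cup(q,b)}G\,d\omega'.$$

Both terms are nonnegative by Lemma 3.6; the first vanishes if $q=0$. When $p=q_1$, the derivative $\omega'$ jumps from $-1$ to $0$ at $q_1$, which gives (5.5). □

**6. Perturbing a constant path.** Fix $t\in(q,1)$. Let $p_\varepsilon$ equal $q$ on $(0,1-\varepsilon)$ and $t$ on $[1-\varepsilon,1)$, where $0<\varepsilon\le1/2$.

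LEMMA 6.1. *As $\varepsilon\to0$, we have $\mathcal P(p_\varepsilon)\le\mathrm{RS}(q)+\frac\varepsilon2G(t)+o(\varepsilon)$.*

PROOF. We have $V(p_\varepsilon)=E\big(T_{t-q,1-\varepsilon}\Psi(t,\cdot)\big)(z\sqrt q)$. With $L$ as in (4.9), the derivative of $L(m)/m$ at $m=1$ is $L'(1)-L(1)$. So (3.8) gives

$$\alpha V(p_\varepsilon)=\alpha V(q)-\frac\varepsilon2\int_q^tr+o(\varepsilon).\tag{6.1}$$

By Lemma 3.3, to compute $S(p_\varepsilon)$ it is enough to consider $h$ with values $x$ and $x+\delta$ on the two intervals. Write $Y=z\sqrt x+z'\sqrt\delta$, and let $E'$ denote expectation in $z'$. Then $S(p_\varepsilon)$ is the supremum over $x,\delta\ge0$ of

$$H_\varepsilon(x,\delta)=\frac{E\log E'\operatorname{ch}^{1-\varepsilon}Y}{1-\varepsilon}-\frac{x+\delta}2+\frac{(1-\varepsilon)qx+\varepsilon t(x+\delta)}2.$$

The heat equation gives $\partial_\delta H_\varepsilon=\frac\varepsilon2\big(t-Q(\varepsilon,x,\delta)\big)$, where $Q$ is the continuous function

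$$Q(\varepsilon,x,\delta)=E\,\frac{E'\operatorname{th}^2Y\operatorname{ch}^{1-\varepsilon}Y}{E'\operatorname{ch}^{1-\varepsilon}Y}.$$

Consequently, with $H_0$ as in (3.3),

$$H_\varepsilon(x,\delta)=H_0(x)+\frac\varepsilon2\Big[(t-q)x+\int_0^\delta\big(t-Q(\varepsilon,x,s)\big)\,ds\Big].\tag{6.2}$$

By Chebyshev's association inequality, $Q\ge E\operatorname{th}^2Y$. This exceeds $t$ when $\delta\ge\delta_0$, for some $\delta_0$ depending only on $t$. We may therefore take $\delta\le\delta_0$. Then $H_\varepsilon\le\sqrt x-(1-t)x/2+\delta_0/2$, whereas $H_\varepsilon(0,0)=0$. So the supremum is attained at a point $(x_\varepsilon,\delta_\varepsilon)$ of a compact set that does not depend on $\varepsilon$.

Since $\hat q$ is the unique maximizer of $H_0$, (6.2) shows that $x_\varepsilon\to\hat q$. Also $H_0(x_\varepsilon)\le S(q)$ and $Q(0,\hat q,s)=g(\hat q+s)$. Hence

$$\limsup_{\varepsilon\to0}\frac2\varepsilon\big(S(p_\varepsilon)-S(q)\big)\le(t-q)\hat q+\int_{\hat q}^{\rho(t)}\big(t-g(s)\big)\,ds=\int_q^t\rho.$$

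Adding (6.1) completes the proof. □

PROOF OF THEOREM 1.2. Existence is Lemma 3.5. By Theorem 3.1 and Lemmas 3.2 and 3.3, $F(\alpha,u)=\inf\mathcal P\le\mathrm{RS}(q)$. If (1.12) holds, Proposition 5.3 gives equality. If it fails, Lemma 6.1 gives strict inequality. □

**7. Proof of Theorem 1.1.** Section 4 bounds $r$ from above. We first obtain a lower bound on $\rho$.

LEMMA 7.1. *Let $\psi(\delta)=e^{-\delta/2}(1+\delta)^{-1/2}$ and $y=\hat q(1-q)$. Then*

$$1-g(\hat q+\delta)\ge(1-q)\psi(\delta)\quad(\delta\ge0),\qquad y\ge q+\frac{q^2}2.\tag{7.1}$$

PROOF. By convexity of $1/x$, the average of $1/\operatorname{ch}(a+v)$ and $1/\operatorname{ch}(a-v)$ is at least $1/(\operatorname{ch}a\operatorname{ch}v)$. So the expectation in (1.10), at $s=\hat q+\delta$, is at least $(1-q)E\operatorname{ch}^{-1}(z'\sqrt\delta)$. The first inequality now follows from (3.5).

Also by (3.5), $1-q\ge(1+2\hat q)^{-1/2}$. This rearranges to $y\ge q+q^2/(2(1-q))$. □

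PROPOSITION 7.2. *If $|u|\le D$ and $\alpha\le\alpha_*(D)$, then every solution of* (1.4) *satisfies $G(t)>0$ for $q<t<1$.*

PROOF. Write $t=q+(1-q)\tau$ and $x=1-\tau$. Set

$$A(\tau)=\frac1{1-q}\int_q^t(r-\hat q),\qquad B(\tau)=\frac1{1-q}\int_q^t(\rho-\hat q).$$

We must show that $A<B$ on $(0,1)$. The function $A$ is convex, since $r$ is nondecreasing.

*Step 1: lower bounds on $B$.* We have $B'(\tau)=\rho(t)-\hat q\ge0$. By (7.1), $B'(\tau)\ge\delta$ whenever $\tau\ge1-\psi(\delta)$. Integrating over the level sets of $B'$ gives

$$B(\tau)\ge\int_0^\infty\big(\psi(s)-x\big)^+ds.$$

Since $\psi(s)\ge e^{-s}$, this implies

$$B(\tau)\ge f_0(\tau):=\tau+x\log x.\tag{7.2}$$

For every $\delta>0$ it also implies

$$B(\tau)\ge\int_0^\delta\psi(s)\,ds-\delta x=\sqrt{8\pi e}\;P\big(1<z<\sqrt{1+\delta}\big)-\delta x.$$

We have $\sqrt{8\pi e}>8.265$, $P(1<z<1.6)>0.10385$ and $P(1<z<2)>0.1359$. The choices $\delta=1.56$ and $\delta=3$ therefore give

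$$B(\tau)\ge0.858-1.56\,x,\qquad B(\tau)\ge1.123-3x.\tag{7.3}$$

*Step 2: upper bounds on $A$.* Let $v(\tau)=(1-q)r(t)$, so that $v(0)=y$. Inequality (4.7) reads $x^2v'+cxv\le1$, that is, $\frac d{d\tau}(x^{-c}v)\le x^{-c-2}$. Thus

$$v(\tau)\le yx^c+\frac{x^{-1}-x^c}{1+c}.$$

A second integration gives

$$(1-q)A(\tau)\le f_1(\tau)-yf_2(\tau),\tag{7.4}$$

where

$$f_1(\tau)=\frac1{1+c}\Big(-\log x-\frac{1-x^{1+c}}{1+c}\Big),\qquad f_2(\tau)=\tau-\frac{1-x^{1+c}}{1+c}.$$

Here $1+c=2.47151\ldots$, $(2/5)^{1+c}=0.10386\ldots$ and $(1/5)^{1+c}=0.01872\ldots$. This gives the following values, with errors less than $10^{-4}$.

| $\tau$ | $f_0$ | $f_1$ | $f_2$ |
|---|---|---|---|
| $3/5$ | $0.2335$ | $0.2240$ | $0.2374$ |
| $4/5$ | $0.4781$ | $0.4906$ | $0.4030$ |

Finally, by (4.8),

$$(1-q)A(1)\le\frac{\pi e}8-y\le1.068-y.\tag{7.5}$$

*Step 3: the range $0<\tau\le3/5$.* The three functions $f_j$ and their first derivatives vanish at $\tau=0$. Moreover

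$$x^2(f_2-f_1)''=\frac{c^2x^{1+c}-1}{1+c},\qquad x^2(f_0-f_1)''=x-\frac{1+cx^{1+c}}{1+c}.$$

As $x$ decreases from $1$ to $0$, each right-hand side is first positive and then negative. For the first this holds because $c>1$. The second is concave in $x$, is negative at $0$, and vanishes at $1$ with slope $1-c<0$.

So $f_2-f_1$ and $f_0-f_1$ are first strictly convex and then concave in $\tau$. They are positive at $3/5$, and hence on all of $(0,3/5]$. Since $y\ge q$ and $f_1\ge0$, (7.4) and (7.2) give $A\le f_1<f_0\le B$ on this range. In particular $A(3/5)\le0.225$.

*Step 4: the range $3/5\le\tau<1$.* For real numbers $a,L$ and $b>0$, (7.1) gives

$$a-yb-(1-q)L\le a-L+q(L-b)-\frac{q^2b}2\le a-L+\frac{(L-b)^2}{2b}.$$

The last expression is negative for $(a,b,L)=(0.491,\,0.402,\,0.51)$ and for $(a,b,L)=(1.068,\,1,\,1.08)$. By (7.4) and (7.5), we therefore have

$$A(3/5)\le0.225,\qquad A(4/5)\le0.51,\qquad A(1)\le1.08.$$

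The first affine function in (7.3) takes the values $0.234$ and $0.546$ at $\tau=3/5$ and $\tau=4/5$. The second takes the values $0.523$ and $1.123$ at $\tau=4/5$ and $\tau=1$. Being convex, $A$ lies strictly below the first on $[3/5,4/5]$ and strictly below the second on $[4/5,1]$. Hence $A<B$ on $[3/5,1)$. □

We now prove part (a) of Theorem 1.1. By Theorem 1.2 and Proposition 7.2, the system (1.4) has a solution, and every solution satisfies $\mathrm{RS}(q)=F(\alpha,u)$. Suppose that $q<q_1$ belong to two solutions. Then (5.5) gives $\mathrm{RS}(q_1)\ge\mathrm{RS}(q)+G(q_1)/2>\mathrm{RS}(q)$, a contradiction. Since $q$ determines $\hat q$, the solution is unique. Convergence in $L^2$ is Lemma 3.2.

For part (b), let $u=u_D$ and $\alpha>\alpha_*(D)$, and consider any solution of (1.4). By Theorem 1.2 it suffices to show that (1.12) fails. Suppose that it holds.

Since $u_D$ is even, $a_0=0$, and so $G'(0)=\rho(0)-r(0)=0$. Lemma 3.6 then forces $q=0$, hence $\hat q=0$, and it gives $G''(0)\ge0$.

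The measure $\nu_{0,0}$ is symmetric, and its weight is $U=1+(R-1)1_{\{x^2>1+w\}}$. By (1.6),

$$\int(x^2-1-w)U\,d\gamma=-w+(R-1)C(w)=0.$$

Thus $\Psi''(0,0)=w$ by (3.4). By (3.6), $r'(0)=\alpha w^2$ and $\rho'(0)=1$, so that

$$G''(0)=1-\alpha w^2<0.$$

This contradiction completes the proof. □

## REFERENCES

[1] AUFFINGER, A. and CHEN, W.-K. (2015). The Parisi formula has a unique minimizer. *Comm. Math. Phys.* **335** 1429–1444.

[2] BOLTHAUSEN, E., NAKAJIMA, S., SUN, N. and XU, C. (2022). Gardner formula for Ising perceptron models at small densities. *Proc. Mach. Learn. Res.* **178** 1787–1911.

[3] CHEN, H.-B. and MOURRAT, J.-C. (2026). On Hamilton–Jacobi equations and perceptron models. arXiv:2611.20870.

[4] DING, J. and SUN, N. (2025). Capacity lower bound for the Ising perceptron. *Probab. Theory Related Fields*.

[5] DU, H., GONG, S., HUANG, B. and LI, Z. (2026). Free energy fluctuations of symmetric perceptron models up to and including criticality. arXiv:2610.31736.

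[6] GARDNER, E. (1988). The space of interactions in neural network models. *J. Phys. A* **21** 257–270.

[7] GARDNER, E. and DERRIDA, B. (1988). Optimal storage properties of neural network models. *J. Phys. A* **21** 271–284. (Companion paper to [6].)

[8] HUANG, B. (2024). Capacity threshold for the Ising perceptron. In *Proc. 65th IEEE FOCS* 1126–1136.

[9] JAGANNATH, A. and TOBASCO, I. (2016). A dynamic programming approach to the Parisi functional. *Proc. Amer. Math. Soc.* **144** 3135–3150.

[10] JAGANNATH, A. and TOBASCO, I. (2017). Some properties of the phase diagram for mixed $p$-spin glasses. *Probab. Theory Related Fields* **167** 615–672.

[11] KRAUTH, W. and MÉZARD, M. (1989). Storage capacity of memory networks with binary couplings. *J. Physique* **50** 3057–3066.

[12] MONTANARI, A. and ZHOU, K. (2026). Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model. arXiv:2606.28573.

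[13] MOURRAT, J.-C. (2023). Un-inverting the Parisi formula. arXiv:2308.10715.

[14] NAKAJIMA, S. (2025). Uniqueness of replica-symmetric saddle point for Ising perceptron. arXiv:2512.23195.

[15] OPENAI (2026). The free energy of the Ising random perceptron. Preprint, September 24, 2026, github.com/openai/math.

[16] SHMALO, Y. (2026). The storage capacity of the Ising perceptron: verification of the outstanding numerical conditions. arXiv:2607.11010.

[17] TALAGRAND, M. (2000). Intersecting random half-spaces: toward the Gardner–Derrida formula. *Ann. Probab.* **28** 725–758.

[18] TALAGRAND, M. (2002). On the Gaussian perceptron at high temperature. *Math. Phys. Anal. Geom.* **5** 77–99.

[19] TALAGRAND, M. (2011). *Mean Field Models for Spin Glasses, Volume II*. Springer, Heidelberg.
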